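# Tucker Network on Overlapping Patches: Expressive Power and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucker, hierarchical tensor and shallow networks are usually compared through the ranks of their coefficient tensors. This treats the patches of an image as independent variables, which they are not when the stride is smaller than the filter. We ask whether a network with unrestricted representation functions can use the shared pixels to imitate a network with a more complicated core. Sometimes it can: a core of CP rank $2^{N/2}$ may give a score function of shallow width 2. For analytic activations and generic weights, we determine when every imitating core must have the original core as a restriction. This holds exactly when the activation has no rational addition formula. Softplus and GELU qualify, while sigmoid and tanh do not. We prove the same rigidity for ReLU when the Tucker rank is at most the number of input values per stride. In these cases the least shallow width equals the CP rank of the core, for every core and every filter size.

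## 1 Introduction

Tensor decompositions allow exact comparisons between network architectures. An image is cut into $N$ patches, a representation layer maps each patch to a vector, and a tensor combines these vectors into class scores. Each way of storing the tensor gives a network, so a lower bound on a tensor rank becomes a lower bound on a width.

Cohen, Sharir and Shashua [3] showed in this way that a generic hierarchical tensor (HT) network needs a shallow network of exponential width. Khrulkov, Novikov and Oseledets [7] treated tensor trains, and Buczyńska [1] treated all binary trees. Liu, Pan and Ng [8] introduced the Tucker network and bounded its shallow width below by the matricization ranks of its core. Sharir and Shashua [10] showed that overlap in the hidden layers gives an exponential advantage over non-overlapping networks. Products of functions on overlapping patches also occur as entangled plaquette states; see Glasser, Pancotti and Cirac [5].

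The passage from tensors to score functions in [3, 7, 8] needs patches that vary independently. Yet [3] allows overlapping patches, and most experiments in [8] use them, one with a $26\times27$ filter at stride $2\times1$. Those experiments have four patches, each with a corner of its own, so one can freeze the shared pixels. With more windows at such an overlap, the inner patches have no pixel of their own. Each factor of a shallow network then sees most of the input of its neighbours, and the rank of the coefficient tensor need not bound the width at all. We have not found this question treated in the literature.

Our main contribution is a pair of rigidity theorems. They say that any network with the same score function has a core from which the original core is obtained by linear maps on the modes. The competing network may use arbitrary functions of the patches. For analytic activations we find the exact condition for rigidity, and we also treat approximation. For ReLU we give a condition on the number of neurons that is sharp up to a factor of about two. Under these conditions the known tensor separations hold for overlapping patches with no loss.

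Our setting resembles the number-on-the-forehead model of Chandra, Furst and Lipton [2], from whom we take the use of Ramsey theory for lower bounds. We also use Forster's normalization [4] and two standard devices: additive secret sharing, and the rank of a triangular matrix.

Section 2 fixes notation. Section 3 states the theorems, and Section 4 gives examples showing why their hypotheses are needed. Section 5 concludes. The proofs are in the Appendix.

## 2 Tensor Decomposition

All tensors are real, and $[k]=\{1,\dots,k\}$. With $Y$ classes, a tensor of size $K_1\times\cdots\times K_N$ means a multilinear map $\mathcal H:\mathbb R^{K_1}\times\cdots\times\mathbb R^{K_N}\to\mathbb R^Y$. We call $\mathcal A$ a *restriction* of $\mathcal H$, written $\mathcal A\le\mathcal H$, if there are matrices $\mathbf B_i$ with
$$\mathcal A(\mathbf z_1,\dots,\mathbf z_N)=\mathcal H(\mathbf B_1\mathbf z_1,\dots,\mathbf B_N\mathbf z_N).$$

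**CP decomposition:** This is an expression $\mathcal A(\mathbf z_1,\dots,\mathbf z_N)=\sum_{l=1}^Z\boldsymbol\lambda_l\prod_i\langle\mathbf a^{l,i},\mathbf z_i\rangle$ with $\boldsymbol\lambda_l\in\mathbb R^Y$. The least $Z$ is the CP rank. The border CP rank is the least $Z$ such that $\mathcal A$ is a limit of tensors of CP rank at most $Z$.

**Tucker decomposition:** This is an expression $\mathcal A(\mathbf z_1,\dots,\mathbf z_N)=\mathcal G(\mathbf U^{(1)T}\mathbf z_1,\dots,\mathbf U^{(N)T}\mathbf z_N)$, where $\mathbf U^{(i)}\in\mathbb R^{M\times J_i}$ has rank $J_i$. The core $\mathcal G$ satisfies $\mathcal A\le\mathcal G\le\mathcal A$.

**HT decomposition:** Let $N=2^L$. Apply a matrix with $r_0$ rows to each $\mathbf z_i$. Then, for $l=1,\dots,L$, multiply the current vectors entrywise in consecutive pairs and apply a matrix with $r_l$ rows to each product, where $r_L=Y$. The result is an HT decomposition with ranks $(r_0,\dots,r_{L-1})$, in the form used in [3, 8].

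A restriction inherits a CP or HT decomposition with the same ranks. Its matricization ranks are no larger.

### 2.1 Convolutional Networks

An input is a vector $X\in\mathbb R^\Omega$, with $\Omega$ finite. Patch $i$ is a list $S_i$ of $s\ge2$ distinct coordinates, and $\mathbf x_i=X|_{S_i}$. A *box* is a product of nonempty open intervals. We always assume that each patch has a *private pair*: two of its coordinates that do not lie together in any other patch. We call patch $i$ *covered* if $S_i\subset S_j\cup S_k$ for two other patches.

The main example is *sliding windows* on an image with $C$ channels, with a $k_1\times k_2$ filter, a stride $t_1\times t_2$ satisfying $t_\nu\le k_\nu$, and no padding. Opposite corners give a private pair. There is a covered patch whenever, in some direction, $2t_\nu\le k_\nu$ and the window has at least three positions. We put
$$\kappa=Ct_1t_2 .$$

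The representation layer $\mathbf f=(f_1,\dots,f_M)$ consists of neurons $f_d(\mathbf x)=\sigma(\mathbf w_d^T\mathbf x+b_d)$, shared by all patches. Write $\theta=(\mathbf w_d,b_d)_{d\in[M]}$. The score function is
$$F(X)=\mathcal A(\mathbf f(\mathbf x_1),\dots,\mathbf f(\mathbf x_N)).\tag{1}$$
A *competitor* is a function
$$X\mapsto\mathcal H(\mathbf g_1(\mathbf x_1),\dots,\mathbf g_N(\mathbf x_N)),$$
where the maps $\mathbf g_i:\mathbb R^s\to\mathbb R^{K_i}$ are arbitrary. They may be deep networks, and they need not be continuous. A competitor is *shallow of width $Z$* if $\mathcal H$ has a CP decomposition with $Z$ terms. HT competitors are defined likewise.

## 3 Tucker Network on Overlapping Patches

If $\mathcal A\le\mathcal H$, then $F$ is a competitor with core $\mathcal H$: take $\mathbf g_i=\mathbf B_i\mathbf f$. We ask for the converse. Let $\mathcal X$ be a box.

- We call $\theta$ *rigid on $\mathcal X$* if, for every $\mathcal A$, every competitor equal to $F$ on $\mathcal X$ satisfies $\mathcal A\le\mathcal H$.
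- We call $\theta$ *rigid in the limit on $\mathcal X$* if the following holds for every $\mathcal A$. Whenever competitors with cores $\mathcal H^{(n)}$ of a fixed size converge to $F$ almost everywhere on $\mathcal X$, suitable restrictions of the $\mathcal H^{(n)}$ converge to $\mathcal A$ along a subsequence.

The second property also covers convergence in $L^2$, by passing to a subsequence.

Call a function on $\mathbb R^2$ *separable* if it is a finite sum of products $p(u)q(v)$ of real analytic functions. We say that $\sigma$ has a *rational addition formula* if
$$Q(u,v)\,\sigma(u+v)=P(u,v)\tag{2}$$
for separable $P$ and $Q$ with $Q\not\equiv0$. This is a relative of the classical algebraic addition theorems [9].

**Theorem 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be real analytic.*

*(a) If $\sigma$ has no rational addition formula, then almost every $\theta$ is rigid, and rigid in the limit, on every box.*

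*(b) Suppose that $\sigma$ satisfies (2), that $M\ge2$, and that some patch is covered. Then almost every $\theta$ fails to be rigid on some box. If $Q$ has no zero, then no $\theta$ is rigid on any box.*

Part (a) puts no restriction on $M$, on the filter size or on the stride. Its exceptional set does not depend on $\mathcal A$. It applies to softplus, GELU, arctan, erf and the Gaussian, by Lemma 4. Part (b) applies with a zero-free $Q$ to sigmoid, tanh, SiLU, sine and all polynomials. For the sigmoid, for instance, $Q=1+e^{-u}e^{-v}$ and $P=1$.

The next theorem covers ReLU and the hard threshold. For $D\subset[M]$, let $\mathcal A_D$ be the subtensor of $\mathcal A$ with all indices in $D$.

**Theorem 2.** *Let the patches be sliding windows. Let $\sigma$ be piecewise polynomial with finitely many pieces, two adjacent ones being different polynomials. For almost every $\theta$ there is a bounded box $\mathcal X$ such that, for every $\mathcal A$, every competitor equal to $F$ on $\mathcal X$ satisfies*
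$$\mathcal A_D\le\mathcal H\qquad\text{for all }D\subset[M]\text{ with }1\le|D|\le\kappa .$$
*In particular, if $M\le\kappa$, then $\theta$ is rigid on $\mathcal X$ and on $\mathbb R^\Omega$.*

### 3.1 Connection with Shallow and HT Networks

Rigidity turns widths of networks into ranks of the core.

**Theorem 3.** *Let $F$ be a Tucker network on $\mathbb R^\Omega$ with any core $\mathcal G$. Assume one of the following.*

*(i) $\sigma$ and $\theta$ are as in Theorem 1(a).*

*(ii) The patches, $\sigma$ and $\theta$ are as in Theorem 2, and the first $\min\{M,\kappa\}$ rows of each $\mathbf U^{(i)}$ have rank $J_i$.*

*Then:*

1. *The least width of a shallow competitor equal to $F$ is the CP rank of $\mathcal G$.*
2. *Some HT competitor with given ranks equals $F$ if and only if $\mathcal G$ has an HT decomposition with those ranks.*
3. *Suppose that the $i$-th unfolding of $\mathcal G$ has rank $J_i$ for every $i$. Then every competitor of size $J_1\times\cdots\times J_N$ equal to $F$ has core $\mathcal G$, up to a change of basis in each mode.*
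4. *In case (i), the least width of shallow competitors converging to $F$ almost everywhere is the border CP rank of $\mathcal G$.*

The row condition in (ii) holds for almost all factor matrices when every $J_i\le\kappa$.

We record two consequences for $Y=1$. First, the matricization bound of [8] holds for the score function itself. If all $J_i=J$, the usual dimension count gives shallow width at least $J^N/(N(J-1)+1)$ for almost every core.

Second, let $F$ be an HT network. For almost all HT weights, $\mathcal A$ has a matricization of rank at least $\min\{r_0,M\}^{N/2}$ [3, Theorem 1 and its proof]. Expanding in the first-level products gives a CP decomposition with $r_0^{N/2}$ terms. So under Theorem 1(a), with $r_0\le M$, the shallow width is exactly $r_0^{N/2}$, also in the limit, and even at stride one. Under Theorem 2 it is at least $\min\{r_0,M,\kappa\}^{N/2}$, because $\mathcal A_D$ is again a generic HT tensor.

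## 4 Examples

### 4.1 Special Weights

Let $N$ be even. Take a signal of length $2N-1$ with three channels, and its $N$ windows of length $N$. Let $\chi_p\in\{0,1\}$ indicate that the first channel is positive at position $p$. Three threshold neurons compute the first bit of a window, its last bit, and the constant 1.

Choose the factor matrices to output $(\chi,1-\chi)$, where $\chi$ is the first bit for odd windows and the last bit for even windows. Take the core $\prod_{k=1}^{N/2}\langle\mathbf z_{2k-1},\mathbf z_{2k}\rangle$, which has CP rank $2^{N/2}$. Then
$$F=\prod_{k=1}^{N/2}\mathbf 1[\chi_{2k-1}=\chi_{2k-1+N}].$$
These $N$ bits come from distinct positions, so they vary independently.

Let $\pi_i$ be the parity of the bits at the odd positions of the signal that lie in window $i$. Then $\pi_{2k}=\pi_{2k+1}$ always, and $\pi_{2k-1}=\pi_{2k}$ exactly when $\chi_{2k-1}=\chi_{2k-1+N}$. Hence
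$$F=\prod_{i=1}^N\mathbf 1[\pi_i=0]+\prod_{i=1}^N\mathbf 1[\pi_i=1],$$
which has shallow width 2. Here $M=\kappa=3$. By Theorem 3, almost every perturbation of $\theta$ raises the width to $2^{N/2}$.

### 4.2 Linear Activation

An addition formula can give an exponential saving for every $\theta$. Let $\sigma(z)=z$, let $M=r^2$ with $r\ge3$, and let 3 divide $N$. Suppose $S_{3k-1}\subset S_{3k-2}\cup S_{3k}$ for all $k$. Let $\mathbf v$ consist of the first $r$ neurons, and let $\mathbf W$ be all the neurons arranged as an $r\times r$ matrix. Put
$$F=\prod_{k=1}^{N/3}\mathbf v(\mathbf x_{3k-2})^T\,\mathbf W(\mathbf x_{3k-1})\,\mathbf v(\mathbf x_{3k}).$$
The matricization separating the modes $3k-1$ from the others has rank $(r^2)^{N/3}$. But $\mathbf W(\mathbf x_{3k-1})$ is a function of $\mathbf x_{3k-2}$ plus a function of $\mathbf x_{3k}$. So each factor has shallow width at most $2r$, and $F$ has shallow width at most $(2r)^{N/3}$.

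### 4.3 ReLU

Let $\sigma$ be ReLU and let $S_i\subset S_j\cup S_k$ be a covered patch. Theorem 2 differs from Theorem 1(a) in two ways, and both are necessary.

First, no $\theta$ is rigid in the limit when $M\ge2$. ReLU is the pointwise limit of $z/(1+e^{-nz})$. These functions satisfy (2) with $P=u+v$ and $Q=1+e^{-nu}e^{-nv}$. The proof of Theorem 1(b) therefore gives competitors of a fixed size, with $K_i=1$, that converge to $F$. Limits of restrictions of their cores have $i$-th unfolding rank at most one.

Second, if $M>s+1$, almost no $\theta$ is rigid on a bounded box. Generically, no $s+1$ of the hyperplanes $\mathbf w_d^T\mathbf x+b_d=0$ have a common point. By compactness, the range of $\mathbf x_i$ splits into finitely many rectangular cells, each meeting at most $s$ of them. Let $\mathbf g(\mathbf x_i)\in\mathbb R^{s+1}$ list the constant 1 and the neurons whose hyperplanes meet the current cell, padded with zeros. The other neurons are affine on that cell.

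Cell indicators and affine functions are finite sums of products $p(\mathbf x_j)q(\mathbf x_k)$. So Lemma 3 gives a competitor with $K_i=s+1$, even when the $i$-th unfolding of $\mathcal A$ has rank $M$. For a one-dimensional filter of twice the stride we have $s=2\kappa$. Thus $\kappa$ in Theorem 2 cannot in general be replaced by $2\kappa+2$.

## 5 Conclusion

Overlap can destroy the link between tensor rank and network width. For generic weights the link is exact if the activation is analytic without a rational addition formula, or if it is ReLU and the Tucker rank is at most $\kappa$.

Some questions remain. For the sigmoid, and for ReLU with many neurons, we disprove rigidity by lowering one mode size. We do not decide whether the shallow width itself can drop for generic weights in those cases. Theorem 2 gives no separation when $\kappa=1$. Our approximation result gives no explicit lower bound on the error.

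## Appendix A. Proofs

We use two published results.

**Product Ramsey theorem** [6]. Given positive integers $a,q,h,m$, the following holds for all large $m'$. Let $T_1,\dots,T_q$ have $m'$ elements each, and colour the tuples $(E_1,\dots,E_q)$ of $a$-element subsets $E_j\subset T_j$ with $h$ colours. Then there are $m$-element subsets $T_j'\subset T_j$ all of whose tuples have one colour.

**Forster's theorem** [4]. Let $\mathbf p_1,\dots,\mathbf p_q\in\mathbb R^\rho$, with $q\ge\rho$ and any $\rho$ of them linearly independent. Then there is an invertible $\mathbf L$ such that the vectors $\tilde{\mathbf p}_j=\mathbf L\mathbf p_j/\|\mathbf L\mathbf p_j\|$ satisfy $\sum_j\tilde{\mathbf p}_j\tilde{\mathbf p}_j^T=(q/\rho)\mathbf I$.

A scalar or vector function $\mathbf c(u,v)$ on a product of two sets has *rank at most $\rho$* if $\mathbf c(u,v)=\mathbf V(v)\mathbf p(u)$, with matrices $\mathbf V(v)$ and vectors $\mathbf p(u)\in\mathbb R^\rho$. A $k\times k$ determinant whose entries have rank at most $\rho_0$ has rank at most $k!\rho_0^k$.

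### A.1 Proof of Theorem 1

For part (a), assume that $\sigma$ is analytic and has no rational addition formula. We first prove two lemmas. Fix a patch, and write $\mathbf f(u,v)$ for $\mathbf f(\mathbf x_i)$, where $u,v$ are the values of the private pair. The other $s-2$ entries are suppressed.

**Lemma 1.** *Let $\zeta$ be the vector of variables consisting of $\theta$, the suppressed entries, and $u_0,\dots,u_q$. Let $\mu_1,\dots,\mu_k$ be monomials in the functions $f_d(u_a,v)$ with $a\ge1$. Let $\Psi_d=\sum_l\pi_{ld}(\zeta)\mu_l$, with all $\pi_{ld}$ real analytic. If*
$$\sum_{d=1}^M\Psi_d\,f_d(u_0,v)=0\quad\text{for all }(\zeta,v),\tag{3}$$
*then every $\Psi_d$ is identically zero.*

*Proof.* Suppose, say, that $\Psi_1\not\equiv0$. Fix all variables except $u=u_0$ and $v$, in such a way that $\Psi_1\not\equiv0$ in $(u,v)$ and $f_1=\sigma(\alpha u+\beta v+\gamma)$ with $\alpha\beta\ne0$.

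For every $d\ge2$, replace $\mathbf w_d$ by $\eta\mathbf w_d$, where $\eta$ is a new variable. Now $\pi_{ld}$ depends only on $(\eta,u)$, and $\mu_l$ only on $(\eta,v)$. So every $\eta$-derivative of $\Psi_d$ at $\eta=0$ is separable. For $d\ge2$, every $\eta$-derivative of $f_d$ at $0$ is a polynomial in $(u,v)$. The function $f_1$ does not depend on $\eta$.

The function $\Psi_1$ is analytic on $\mathbb R^3$ and is not identically zero at $\eta=1$. Hence $Q=\partial_\eta^h\Psi_1|_{\eta=0}\not\equiv0$ for some $h\geq 0$. Differentiating (3) $h$ times at $\eta=0$ shows that $Q(u,v)\sigma(\alpha u+\beta v+\gamma)$ is separable. Affine changes of $u$ and $v$ give (2), a contradiction. ∎

We next specify the exceptional set. Introduce variables $\xi_{\omega,l}$ for $\omega\in\Omega$ and $l\in\mathbb N$. A *test function* is a polynomial with integer coefficients in finitely many of the functions $f_d((\xi_{\omega,l_\omega})_{\omega\in S_i})$. We regard it as an analytic function of $\theta$ and finitely many $\xi_{\omega,l}$.

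There are countably many test functions, and the zero set of a nonzero analytic function is null. So for $\theta$ outside a null set, every nonzero test function remains a nonzero function of $\xi$. Fix such a $\theta$.

Given a box $\mathcal X$, draw the $\xi_{\omega,l}$ independently from densities on its sides. Almost surely they are distinct and have the following property:

(G) Every test function that vanishes at $(\theta,\xi)$ vanishes identically.

Put $\Xi_\omega=\{\xi_{\omega,l}:l\in\mathbb N\}$.

**Lemma 2.** *Assume (G). For every $\rho$ there is $m_0$ with the following property. Take the suppressed entries from their sets $\Xi_\omega$. Let $\Gamma,\Gamma'$ be $m_0$-element subsets of the sets $\Xi_\omega$ of the private pair. Then no sequence of nowhere zero functions $\mathbf c^{(n)}:\Gamma\times\Gamma'\to\mathbb R^M$ of rank at most $\rho$ satisfies*
$$\frac{\langle\mathbf c^{(n)}(u,v),\mathbf f(u,v)\rangle}{\|\mathbf c^{(n)}(u,v)\|}\longrightarrow0\quad\text{for all }(u,v)\in\Gamma\times\Gamma'.\tag{4}$$

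*Proof.* Suppose there is such a sequence. Shrink $\Gamma$ to $M\rho^2+1$ elements.

*Step 1: an exact relation.* Write $\mathbf c^{(n)}=\mathbf V^{(n)}(v)\mathbf p^{(n)}(u)$. A small enough perturbation for each $n$ preserves (4) and makes any $\rho$ of the vectors $\mathbf p^{(n)}(u)$ independent. Multiplying the values of $\mathbf c^{(n)}$ by positive scalars also preserves (4). By Forster's theorem we may therefore assume
$$\|\mathbf p^{(n)}(u)\|=1,\qquad\sum_u\mathbf p^{(n)}(u)\mathbf p^{(n)}(u)^T=\frac{|\Gamma|}{\rho}\mathbf I,\qquad\|\mathbf V^{(n)}(v)\|_F=1 .$$
Pass to a convergent subsequence. Its limit $\mathbf c=\mathbf V(v)\mathbf p(u)$ satisfies
$$\langle\mathbf c,\mathbf f\rangle=0,\qquad\|\mathbf c\|\le1,\qquad\sum_u\|\mathbf c(u,v)\|^2=|\Gamma|/\rho>M\rho .$$
So for each $v$ there are more than $M\rho$ values of $u$ with $\mathbf c(u,v)\ne0$.

*Step 2: polynomial coefficients.* Fix $v$. The matrix $\mathbf V(v)$ solves the linear system
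$$\mathbf f(u,v)^T\,\mathbf V\,\mathbf p(u)=0\qquad(u\in\Gamma)$$
in $M\rho$ unknowns. Choose a nonsingular submatrix of this system of maximal size. Its set $I$ of rows has at most $M\rho$ elements, so there is $u_0\notin I$ with $\mathbf c(u_0,v)\ne0$.

Cramer's rule gives a basis of the solution space whose entries are zeros or signed minors on the rows $I$. Some member $\tilde{\mathbf V}(v)$ of this basis has $\tilde{\mathbf V}(v)\mathbf p(u_0)\ne0$.

The number of choices for the submatrix, for $u_0$ and for the basis member is bounded in terms of $M$ and $\rho$. So the same choices occur for all $v$ in a set $\Gamma''\subset\Gamma'$ whose size tends to infinity with $m_0$. On $\Gamma''$, the vector $\tilde{\mathbf c}(v)=\tilde{\mathbf V}(v)\mathbf p(u_0)$ is nonzero and orthogonal to $\mathbf f(u_0,v)$. Its entries are fixed real polynomials of degree at most $M\rho$ in the numbers $f_d(u,v)$ with $u\in\Gamma\setminus\{u_0\}$.

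*Step 3: an identity.* Among the monomials of degree at most $M\rho$ in these numbers, choose $\mu_1,\dots,\mu_k$ that form a basis of their span as functions on $\Gamma''$. The number $k$ is bounded in terms of $M$ and $\rho$. Take $m_0$ so large that $|\Gamma''|\ge kM$.

By Step 2, the $kM$ functions $\mu_l(v)f_d(u_0,v)$ are linearly dependent on $\Gamma''$. Their evaluation determinant at $kM$ points of $\Gamma''$ therefore vanishes. It is a test function, so it vanishes identically by (G).

Now regard $\theta$, the suppressed entries and the elements of $\Gamma$ as the variables $\zeta$ of Lemma 1. Consider the matrix with columns indexed by $(l,d)$, rows indexed by $v\in\mathbb R$, and entries $\mu_lf_d(u_0,v)$. Its entries lie in the integral domain of analytic functions of $\zeta$, and all its $kM\times kM$ minors vanish. It therefore has a nonzero kernel vector $(\pi_{ld}(\zeta))$ over that domain. This gives (3).

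By Lemma 1, $\sum_l\pi_{ld}\mu_l\equiv0$ for each $d$. But some $k\times k$ evaluation determinant of $\mu_1,\dots,\mu_k$ is nonzero at the original value of $\zeta$, and hence is a nonzero analytic function. So all $\pi_{ld}$ are zero, a contradiction. ∎

**Proof of Theorem 1(a).** Let competitors $(\mathcal H^{(n)},\mathbf g^{(n)})$ converge to $F$ almost everywhere on $\mathcal X$. Choose $\xi$ so that (G) holds and convergence holds at every point of the countable set $\prod_\omega\Xi_\omega$. Almost every draw does both. An *$m$-grid* is a product of $m$-element subsets of the sets $\Xi_\omega$.

We replace the representation vectors by standard basis vectors $\mathbf e_d$, one patch at a time. The statement proved by induction on $i$ is the following.

$(\mathrm P_i)$ For every $m$ there are an $m$-grid, a subsequence, and matrix functions $\mathbf B_j^{(n)}:\mathbb R^s\to\mathbb R^{K_j\times M}$ for $j\le i$, such that
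$$\begin{aligned}&\mathcal H^{(n)}\big(\mathbf B_1^{(n)}(\mathbf x_1)\mathbf e_{d_1},\dots,\mathbf B_i^{(n)}(\mathbf x_i)\mathbf e_{d_i},\mathbf g^{(n)}_{i+1}(\mathbf x_{i+1}),\dots,\mathbf g^{(n)}_N(\mathbf x_N)\big)\\&\qquad\longrightarrow\mathcal A\big(\mathbf e_{d_1},\dots,\mathbf e_{d_i},\mathbf f(\mathbf x_{i+1}),\dots,\mathbf f(\mathbf x_N)\big)\end{aligned}\tag{5}$$
for all $X$ in the grid and all $d_1,\dots,d_i\in[M]$.

Statement $(\mathrm P_0)$ is the hypothesis. Statement $(\mathrm P_N)$, at a single point $X$, is rigidity in the limit.

Assume $(\mathrm P_{i-1})$ and fix $m$. Apply $(\mathrm P_{i-1})$ with a large $m'$, and keep only $m$ values of each coordinate outside $S_i$. For each grid value $\mathbf x$ of $\mathbf x_i$, the convergence reads
$$\mathbf H^{(n)}(\mathbf x)\,\mathbf g_i^{(n)}(\mathbf x)\longrightarrow\mathbf A(\mathbf x)\,\mathbf f(\mathbf x).\tag{6}$$
Here $\mathbf H^{(n)}(\mathbf x)$ has $K_i$ columns and $\mathbf A(\mathbf x)$ has $M$ columns. The rows are indexed by the values of the outside coordinates, by $d_1,\dots,d_{i-1}$, and by the class. Their number does not depend on $m'$.

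No other patch contains both coordinates of the private pair of $S_i$. So when the remaining entries of $\mathbf x$ are fixed, each matrix entry has rank at most $\rho_0=\max\{M^N,\prod_jK_j\}$ as a function of $(u,v)$.

For each $\mathbf x$ and $n$, consider the square submatrices of $\mathbf H^{(n)}(\mathbf x)$ whose size equals its rank. Choose one of largest absolute determinant, with rows $I$ and columns $I'$. The empty determinant is 1. Along a subsequence, $I$ and $I'$ depend only on $\mathbf x$. For each row $\iota\notin I$, define the functional
$$\ell^{(n)}_\iota(\mathbf z)=z_\iota-\mathbf H^{(n)}_{\iota,I'}\big(\mathbf H^{(n)}_{I,I'}\big)^{-1}\mathbf z_I .$$
It vanishes on the column space of $\mathbf H^{(n)}(\mathbf x)$. By Cramer's rule and maximality, its coefficients have absolute value at most 1. Pass to a subsequence along which all these functionals converge.

Colour $\mathbf x$ *good* if $\ell^{(n)}_\iota\mathbf A(\mathbf x)\to0$ for every $\iota\notin I$. Otherwise colour it with a triple $(I,I',\iota)$ for which this limit is nonzero. The number of colours does not depend on $m'$. Put $\rho=M(K_i+1)!\,\rho_0^{K_i+1}$. For large $m'$, the product Ramsey theorem with $a=1$ gives a one-coloured subgrid on $S_i$ with $\max\{m,m_0(\rho)\}$ values per coordinate.

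Suppose its colour is a triple $(I,I',\iota)$. Fix all entries of $\mathbf x$ except the private pair, and set
$$\mathbf c^{(n)}=\det\big(\mathbf H^{(n)}_{I,I'}\big)\,\big(\ell^{(n)}_\iota\mathbf A\big)^T .$$
By the Schur complement formula, the entries of $\mathbf c^{(n)}$ are signed minors of $[\mathbf H^{(n)}\mid\mathbf A]$ of size at most $K_i+1$. Thus $\mathbf c^{(n)}$ has rank at most $\rho$. It is nowhere zero for large $n$. By (6),
$$\frac{|\langle\mathbf c^{(n)},\mathbf f\rangle|}{\|\mathbf c^{(n)}\|}=\frac{\big|\ell^{(n)}_\iota(\mathbf A\mathbf f-\mathbf H^{(n)}\mathbf g_i^{(n)})\big|}{\|\ell^{(n)}_\iota\mathbf A\|}\longrightarrow0 .$$
This contradicts Lemma 2, so the subgrid is good.

On this subgrid, let the rows $I'$ of $\mathbf B_i^{(n)}(\mathbf x)$ be $(\mathbf H^{(n)}_{I,I'})^{-1}\mathbf A_I$, and let its other rows be zero. Row $\iota$ of $\mathbf A-\mathbf H^{(n)}\mathbf B^{(n)}_i$ is zero for $\iota\in I$ and equals $\ell^{(n)}_\iota\mathbf A$ otherwise. All rows tend to zero, which proves $(\mathrm P_i)$.

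For a single competitor equal to $F$, use the constant sequence and make every choice independent of $n$. Then (5) is an equality, and $(\mathrm P_N)$ gives $\mathcal A\le\mathcal H$. ∎

Part (b) rests on moving information from a covered patch to its neighbours.

**Lemma 3.** *Let $i,j,k$ be distinct. Suppose that, on a box,*
$$\mathbf f(\mathbf x_i)=\sum_{l=1}^hp_l(\mathbf x_j)\,q_l(\mathbf x_k)\,\mathbf R_l\,\mathbf g(\mathbf x_i),$$
*with scalar functions $p_l,q_l$, constant matrices $\mathbf R_l$, and $\mathbf g:\mathbb R^s\to\mathbb R^K$. Then on this box every function (1) equals a competitor with $K_i=K$, $K_j=K_k=Mh$, and all other sizes $M$.*

*Proof.* Take $\mathbf g_i=\mathbf g$, $\mathbf g_j=(p_l\mathbf f)_{l\le h}$ and $\mathbf g_k=(q_l\mathbf f)_{l\le h}$, and keep $\mathbf f$ elsewhere. Let $\mathcal H$ be the sum over $l$ of $\mathcal A$ evaluated with $\mathbf R_l\mathbf z_i$ in mode $i$ and with the $l$-th blocks of $\mathbf z_j$ and $\mathbf z_k$ in modes $j$ and $k$. ∎

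**Proof of Theorem 1(b).** Let $S_i\subset S_j\cup S_k$. The sets $S_i\cap S_j$ and $S_i\setminus S_j$ are nonempty, since no other patch contains $S_i$. Split the preactivation accordingly as $\mathbf w_d^T\mathbf x_i+b_d=u_d(\mathbf x_j)+v_d(\mathbf x_k)$.

If all weights are nonzero, each map $X\mapsto(u_d,v_d)$ is onto $\mathbb R^2$. Then $\Delta(\mathbf x_i)=\prod_dQ(u_d,v_d)$ is a nonzero analytic function, so it has no zero on some box. If $Q$ has no zero, this holds for every $\theta$ and every box. On such a box,
$$f_d(\mathbf x_i)=\frac1{\Delta(\mathbf x_i)}\,P(u_d,v_d)\prod_{e\ne d}Q(u_e,v_e).$$
Lemma 3, with $\mathbf g=1/\Delta$, gives a competitor with $K_i=1$. A tensor $\mathcal A$ whose $i$-th unfolding has rank at least 2 is not a restriction of its core. ∎

**Lemma 4.** *Softplus, arctan, the Gaussian, erf and GELU have no rational addition formula.*

*Proof.* Suppose (2) holds. For $u$ outside a discrete set we have $Q(u,\cdot)\not\equiv0$. The translates $\sigma(u+\cdot)$ for these $u$ lie in one finitely generated field over $\mathbb R$. So only boundedly many of them are algebraically independent.

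For softplus, take any number of distinct $u_l$. Analytic continuation around $v=-u_l+\pi\sqrt{-1}$ adds $2\pi\sqrt{-1}$ to $\log(1+e^{u_l+v})$ and leaves the other translates unchanged. A polynomial relation among the translates would thus vanish on a product of infinite sets, and so would be trivial. The same argument applies to arctan, using the points $-u_l+\sqrt{-1}$.

For $e^{-z^2/2}$, quotients of translates are constant multiples of $e^{(u'-u)v}$. Such exponentials are algebraically independent when their exponents are linearly independent over $\mathbb Q$.

Finally, (2) passes to derivatives, since $Q^2\sigma'(u+v)=Q\,\partial_uP-P\,\partial_uQ$. It also survives rescaling and the removal of a polynomial factor. The derivative of erf is a rescaled Gaussian, and the second derivative of GELU is a constant multiple of $(2-z^2)e^{-z^2/2}$. ∎

### A.2 Proof of Theorem 2

Fix $D$ with $1\le|D|\le\kappa$, and let $\mathbf W_D$ have rows $\mathbf w_d^T$ for $d\in D$. The first lemma splits the preactivations of a window into two shares, of which every other window sees at most one.

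**Lemma 5.** *For almost every $\mathbf W_D$ there are linear maps $\phi_i,\psi_i:\mathbb R^D\to\mathbb R^\Omega$ such that*
$$\mathbf W_D\,(\phi_i\alpha)|_{S_j}=\mathbf W_D\,(\psi_i\alpha)|_{S_j}=\delta_{ij}\alpha\quad\text{for all }i,j,\alpha,$$
*and, for each $j\ne i$, at least one of $\phi_i,\psi_i$ is identically zero on $S_j$.*

*Proof.* Order the window positions componentwise by $\preceq$. The *last block* of a window is its bottom right $t_1\times t_2$ corner, with all $\kappa$ of its coordinates. Last blocks of different windows are disjoint. The last block of window $j$ meets only windows $\succeq j$. For almost every $\mathbf W_D$, the columns belonging to the last block span $\mathbb R^D$.

To construct $\psi_i\alpha$, start from the zero image. Visit the windows $j\succeq i$ in an order extending $\preceq$. At window $j$, use a fixed right inverse to choose the values on its last block so that the equation for $j$ holds. This does not change any window visited earlier. Windows that are not $\succeq i$ remain zero.

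Construct $\phi_i$ symmetrically from the top left blocks. It is zero on the windows that are not $\preceq i$. Only window $i$ is both $\succeq i$ and $\preceq i$. ∎

For finite sets $T_d\subset\mathbb R$, put $T=\prod_{d\in D}T_d$. Call a pair $(\alpha,\beta)\in T\times T$ *off-diagonal* if $\alpha_d\ne\beta_d$ for all $d$.

**Lemma 6.** *Given $\rho$ and $h$, let all $T_d$ be sufficiently large. For any $h$ real functions of rank at most $\rho$ on $T\times T$, there are subsets $T_d'\subset T_d$ of size $2\rho+2$ such that each function vanishes at all or at none of the off-diagonal pairs in $T'\times T'$.*

*Proof.* An off-diagonal pair is specified by the sets $\{\alpha_d,\beta_d\}$ and the sign pattern of $\alpha-\beta$. Colour each tuple of two-element sets by the table recording which functions vanish for which sign patterns. The product Ramsey theorem with $a=2$ gives subsets $T'_d$ on which vanishing depends only on the sign pattern.

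Suppose a function vanishes for one pattern but not for a pattern that differs from it only at $d$. Say it is nonzero when $\alpha_d>\beta_d$; the other case is symmetric. Fix the other coordinates according to these patterns, and write $T'_d=\{\tau_1<\dots<\tau_{2\rho+2}\}$. The values at $\alpha_d=\tau_{2k}$ and $\beta_d=\tau_{2l-1}$, for $k,l\in[\rho+1]$, form a triangular matrix with nonzero diagonal. Its rank is $\rho+1$, a contradiction. Any two patterns are connected by single sign changes, so the lemma follows. ∎

**Proof of Theorem 2.** There are finitely many sets $D$, so it suffices to treat one. After shifting the biases, $\sigma$ equals different polynomials $\sigma_-$ and $\sigma_+$ just to the left and right of 0.

Put $X^0=-\sum_i\psi_i\mathbf b_D$, where $\mathbf b_D=(b_d)_{d\in D}$. At $X^0$, the neurons in $D$ have preactivation zero in every window. The point $X^0$ depends only on those neurons. So, for almost every $\theta$, no other neuron is at a breakpoint of $\sigma$ in any window of $X^0$. Take a box $\mathcal X$ containing $X^0$.

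For $\alpha_i,\beta_i\in O=(-\delta,\delta)^D$, consider the inputs
$$X=X^0+\sum_{i=1}^N(\phi_i\alpha_i-\psi_i\beta_i).\tag{7}$$
In window $i$, the neurons in $D$ have preactivations $\alpha_i-\beta_i$. Choose $\delta$ so small that:

- all inputs (7) lie in $\mathcal X$;
- in each window, each neuron outside $D$ stays within one polynomial piece;
- for $0<|z|<2\delta$, we have $\sigma(z)=\sigma_{\operatorname{sign}z}(z)$ and $\sigma_+(z)\ne\sigma_-(z)$.

Let a competitor equal $F$ on $\mathcal X$. We prove the following by induction on $i$.

$(\mathrm Q_i)$ For all nonempty finite sets $E_{i+1},\dots,E_N\subset O\times O$, there are pairs $(\alpha_j,\beta_j)\in O\times O$ and matrix functions $\mathbf B_j:\mathbb R^s\to\mathbb R^{K_j\times M}$, for $j\le i$, such that
$$\begin{aligned}&\mathcal H\big(\mathbf B_1(\mathbf x_1)\mathbf e_{d_1},\dots,\mathbf B_i(\mathbf x_i)\mathbf e_{d_i},\mathbf g_{i+1}(\mathbf x_{i+1}),\dots,\mathbf g_N(\mathbf x_N)\big)\\&\qquad=\mathcal A\big(\mathbf e_{d_1},\dots,\mathbf e_{d_i},\mathbf f(\mathbf x_{i+1}),\dots,\mathbf f(\mathbf x_N)\big)\end{aligned}$$
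for all $d_1,\dots,d_i\in D$ and all inputs (7) with $(\alpha_j,\beta_j)\in E_j$ for $j>i$.

Statement $(\mathrm Q_0)$ is the hypothesis, and $(\mathrm Q_N)$ gives $\mathcal A_D\le\mathcal H$.

Given $E_{i+1},\dots,E_N$, apply $(\mathrm Q_{i-1})$ with $E_i=T\times T$, where $T=\prod_dT_d\subset O$ and all $T_d$ are large. This fixes the pairs with $j<i$. Write $(\alpha,\beta)$ for the $i$-th pair. Then
$$\mathbf x_i=\mathbf y+(\phi_i\alpha-\psi_i\beta)|_{S_i},$$
where $\mathbf y$ depends only on the later pairs. For each of the finitely many values of $\mathbf y$, the equations of $(\mathrm Q_{i-1})$ read
$$\mathbf H_{\mathbf y}(\alpha,\beta)\,\mathbf g_i(\mathbf x_i)=\mathbf A_{\mathbf y}(\alpha,\beta)\,\mathbf f(\mathbf x_i).\tag{8}$$
The rows are indexed by the choices of later pairs that give $\mathbf y$, by $d_1,\dots,d_{i-1}$, and by the class. By Lemma 5, each $\mathbf x_j$ with $j\ne i$ is independent of $\alpha$ or independent of $\beta$. So every entry of both matrices has rank at most $\max\{M^N,\prod_jK_j\}$ as a function of $(\alpha,\beta)$.

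For a sign pattern $\epsilon\in\{-,+\}^D$, define a polynomial map $\mathbf f_{\mathbf y}^{\epsilon}(\alpha,\beta)$ as follows. Its $d$-th entry is $\sigma_{\epsilon_d}(\alpha_d-\beta_d)$ for $d\in D$, and $f_d(\mathbf x_i)$ for $d\notin D$. It equals $\mathbf f(\mathbf x_i)$ whenever $\alpha-\beta$ has sign pattern $\epsilon$.

Consider all minors of all the matrices $[\mathbf H_{\mathbf y}\mid\mathbf A_{\mathbf y}\mathbf f^\epsilon_{\mathbf y}]$. Their number and their ranks as functions of $(\alpha,\beta)$ are bounded independently of $T$. So if $T$ was chosen large enough, Lemma 6 applies to them and gives $T'$.

Whether $\mathbf A_{\mathbf y}\mathbf f^\epsilon_{\mathbf y}$ lies in the column space of $\mathbf H_{\mathbf y}$ is decided by which of these minors vanish. By (8), it lies there at the off-diagonal pairs of $T'\times T'$ with sign pattern $\epsilon$. Hence it lies there at every off-diagonal pair of $T'\times T'$.

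Fix one such pair as $(\alpha_i,\beta_i)=(\alpha,\beta)$. Subtracting the vectors for two patterns that differ only at $d$ shows that
$$(\sigma_+-\sigma_-)(\alpha_d-\beta_d)\;\mathbf A_{\mathbf y}\mathbf e_d$$
lies in the column space of $\mathbf H_{\mathbf y}$. The scalar factor is nonzero. Since the pair is now fixed, $\mathbf x_i$ determines $\mathbf y$. We can therefore choose $\mathbf B_i(\mathbf x_i)$ with $\mathbf H_{\mathbf y}\mathbf B_i(\mathbf x_i)\mathbf e_d=\mathbf A_{\mathbf y}\mathbf e_d$ for all $d\in D$. This proves $(\mathrm Q_i)$. ∎

### A.3 Proof of Theorem 3

Let a competitor with core $\mathcal H$ equal $F$. In case (i), Theorem 1 gives $\mathcal G\le\mathcal A\le\mathcal H$. In case (ii), take $D=[\min\{M,\kappa\}]$. The row condition gives $\mathcal G\le\mathcal A_D$, and Theorem 2 gives $\mathcal A_D\le\mathcal H$. Conversely, $F$ is itself a competitor with core $\mathcal G$.

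Restrictions inherit CP and HT decompositions, so statements 1 and 2 follow. In statement 3, each matrix $\mathbf B_i$ realizing $\mathcal G\le\mathcal H$ is of size $J_i\times J_i$. Its rank is at least that of the $i$-th unfolding of $\mathcal G$, so it is invertible.

For statement 4, suppose that shallow competitors of width $Z$ converge to $F$. Absorbing the CP vectors into the maps $\mathbf g_i$, we may take all their cores to have size $Z\times\cdots\times Z$. By rigidity in the limit, $\mathcal A$, and hence $\mathcal G$, is a limit of tensors of CP rank at most $Z$. Conversely, if tensors of CP rank at most $Z$ converge to $\mathcal G$, then using them as cores with $\mathbf g_i=\mathbf U^{(i)T}\mathbf f$ gives shallow competitors of width $Z$ that converge to $F$ everywhere. ∎
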